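\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bR}{\mathbf R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\de}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Learning high-dimensional controlled dynamical systems:\\ a memoryless mean field theory valid at all training times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ordinary differential equations driven by a Gaussian vector field are solvable models of coupled inference and training dynamics. Urbani recently used a path integral to describe their online training, for a number of epochs independent of the dimension $d$, by a dynamical mean field theory in which each epoch is coupled to all earlier ones. In this work we give a rigorous and stronger description, for every polynomial covariance and every fixed inference time. The memory between epochs vanishes, although the random field is never resampled, and training follows a map of the plane. When the orbit of this map converges to a linearly stable Teacher, it predicts the entire infinite learning curve with the optimal error $d^{-1/2}$, and the Student recovers the Teacher exactly at finite $d$. We compute the critical learning rate. We also determine the logarithmic symmetry breaking time up to a bounded number of epochs, and exhibit models in which the Student stays uncorrelated with the Teacher for exponentially many epochs.
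\end{abstract}

\tableofcontents

\section{Introduction}
A neural ODE computes its output by integrating a vector field, and it is trained by changing the parameters of that field \cite{Chen}. It therefore has two clocks, the inference time and the training epoch. When both the state and the parameters are high-dimensional, a theory of learning has to follow two large non-linear systems that drive each other.

Urbani \cite{U} introduced a class of models in which this can be done. A Teacher and a Student evolve in the same Gaussian random field with different control vectors. At each epoch they start from a common fresh initial condition, and the Student takes a gradient step on the distance between their endpoints. The main result of \cite{U} is a dynamical mean field theory (DMFT) for this process. It is a closed system for correlation and response functions of two inference times and two epochs. It is derived by a formal saddle point argument, is checked by simulation, and concerns a fixed number of epochs as $d\to\infty$.

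This leaves several questions open. Is the limit correct, and how fast is it approached? Does it describe the end of training, when the error of the Student is far smaller than $d^{-1/2}$? What happens when a symmetry keeps the limiting overlap with the Teacher at zero? We address all three with one estimate, which describes a single epoch simultaneously for all controls in a fixed realization of the field.

\subsection{Related Literature}
The mean field theory of random non-gradient dynamics goes back to \cite{SCS}, and was combined with learning in \cite{FU}. Rigorous limits for spin glass dynamics were obtained in \cite{BG,BDG}; see \cite{AH} for rates in the asymmetric case. Our Section~\ref{sec:derivation} follows the strategy of \cite{BDG}, which combines concentration with Gaussian integration by parts.

For first order algorithms on a random data matrix, DMFT has been proved on bounded time intervals \cite{CCM,Gerbelot,Dandi}. There are related limits for optimization of isotropic Gaussian functions \cite{Benning} and for the training of deep residual networks \cite{Chaintron}. Two recent papers reach longer times. Bosch \cite{Bosch} proves the rate $d^{-1/2}$ for Gaussian designs, and exchanges the limits of large time and large dimension under local strong convexity. For Langevin dynamics in a spiked matrix model, Chen, Giapitzakis and Shen \cite{CGS} prove weak recovery in $O(\log d)$ steps and an error $d^{-1/2+\epsilon}$ over polynomially many steps. These theorems concern other models. We know of no earlier proof of the DMFT of \cite{U}, even for one epoch.

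Closed equations for a few overlaps are classical in online learning \cite{SS}. The closest precedent for our planar map is \cite{CPT}, where the Gaussian design is redrawn at each iteration. Here only the initial condition is redrawn, and the control becomes correlated with the field. Critical step sizes for least squares are computed in \cite{Paquette}. The idea of classifying learning times by the lowest degree present in the signal is that of the information exponent \cite{BGJ}. The logarithmic time for fields quadratic in the control was predicted, without a constant, in \cite[Section 5.1]{U}.

\subsection{Contribution}
\begin{itemize}
\item \emph{The DMFT holds and has no memory.} For a typical field, one epoch is described by equations that depend only on the current overlap $m$ and squared norm $q$ of the control. This holds for all controls at once. The error in the update is $d^{-1/2}$ times the distance to the Teacher (Theorem~\ref{thm:one}).
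\item \emph{It holds at long times.} The error stays of order $d^{-1/2}$ for $e^{cd}$ epochs if the planar orbit converges to a linearly stable fixed point, and forever if that point is the Teacher. In the latter case recovery is exact and geometric. The stability threshold is explicit and sharp (Theorem~\ref{thm:curve}).
\item \emph{It determines the timescales that grow with $d$.} Escape from a symmetric saddle with multiplier $\lambda$ takes $\log d/(2\log|\lambda|)+O_{\Pp}(1)$ epochs (Theorem~\ref{thm:escape}).
\item \emph{The hypotheses on the orbit can be verified.} We do so for the algorithm of \cite{U} at short inference times, and at every inference time after adding a penalty on the norm. The time to correlate with the Teacher is bounded, logarithmic or at least exponential, according to whether the lowest degree of the field in the control is $1$, $2$ or larger (Theorem~\ref{thm:explicit}).
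\end{itemize}
The main new step is Lemma~\ref{lem:quenched}. A change of the field of Gaussian cost $e^{-O(d)}$ moves a fresh trajectory by only $O(d^{-1/2})$, and this is enough to overcome the entropy of the set of controls.

\section{The model and the training pipeline}
We use the noiseless model of \cite{U}. We divide states by $\sqrt d$ and controls by $\sqrt{d_\theta}$, so that all vectors have norm of order one. The Euclidean norm of a vector or a tensor is $|\cdot|$.

\subsection{The Teacher and the Student}
Let
\[
G(u,v)=\sum_{p\ge1,\ k\ge0}G_{pk}u^pv^k,\qquad G_{pk}\ge0,
\]
be a polynomial of degree $P$ in $u$ that is not constant in $v$. The restriction $p\ge1$ is the assumption $G(0,\cdot)=0$ of \cite{U}. Set
\[
k_*=\min\{k\ge1:\ G_{pk}>0\text{ for some }p\}.
\]
For each term of $G$, let $W^{pk}$ be a tensor with \emph{state slots} $0,\dots,p$ in $\R^d$ and $k$ \emph{control slots} in $\R^{d_\theta}$. All entries are independent $\mathcal N(0,1/d)$. The field
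\[
f(y,\theta)=f_W(y,\theta)=\sum_{p,k}\sqrt{G_{pk}}\;W^{pk}[\,\cdot\,,y,\dots,y,\theta,\dots,\theta]
\]
has covariance $\E f_i(y,\theta)f_j(y',\theta')=d^{-1}\delta_{ij}G(y\cdot y',\theta\cdot\theta')$.

Let $\mu$ be smooth, with $\mu(u)/u^{(P-1)/2}\to\infty$ as $u\to\infty$. Given a unit vector $\theta^*$, a control $\theta$ and a point $z$ uniform on the unit sphere of $\R^d$, the Teacher $x$ and the Student $y$ solve on $[0,T]$
\begin{equation}\label{eq:xy}
\dot x=-\mu(|x|^2)x+f(x,\theta^*),\qquad \dot y=-\mu(|y|^2)y+f(y,\theta),\qquad x(0)=y(0)=z.
\end{equation}
The example $G=g_1uv+g_2u^2/2$, $\mu(u)=u$ of \cite{U} satisfies these assumptions.

\subsection{Training objective and online learning}
The loss is $\ell=\frac12|y(T)-x(T)|^2$. Write $Df$ and $D_\theta f$ for the Jacobians in the state and in the control. The adjoint field $\pi$ and the gradient $g=\nabla_\theta\ell$ are given by
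\begin{equation}\label{eq:pi}
\begin{gathered}
-\dot\pi=-\mu(|y|^2)\pi-2\mu'(|y|^2)(y\cdot\pi)y+Df(y,\theta)^{\top}\pi,\qquad \pi(T)=y(T)-x(T),\\
g=\int_0^TD_\theta f(y(t),\theta)^\top\pi(t)\de t .
\end{gathered}
\end{equation}
Training starts from a uniform unit vector $\theta_0$ and uses independent samples $z_0,z_1,\dots$, with $W$ fixed:
\begin{equation}\label{eq:sgd}
\theta_{\alpha+1}=\theta_\alpha-\gamma\big[g(\theta_\alpha,z_\alpha)+\kappa(|\theta_\alpha|^2-1)\theta_\alpha\big],\qquad \gamma=\eta/\sigma,\quad \sigma=d_\theta/d .
\end{equation}
For $\kappa=0$ this is the algorithm of \cite{U} with learning rate $\eta$. We allow any $\kappa\ge0$, which adds the penalty $\frac\kappa4(|\theta|^2-1)^2$. The summary statistics of a control are
\[
m=\theta\cdot\theta^*,\qquad q=|\theta|^2,\qquad \rho=|\theta-\theta^*|,
\]
and $(m,q)$ lies in the convex set $\cD=\{m^2\le q\}$.

\subsection{High-Dimensional Asymptotics}
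The data $G,\mu,T,\sigma,\eta,\kappa$ are fixed and $d$ is large. Rounding $\sigma d$ to an integer changes $\sigma$ by $O(1/d)$, which all our estimates absorb. The constants $K,c>0$ do not depend on $d$ and may change from line to line. We use the norm $\|Z\|_{\psi_2}=\inf\{s>0:\E e^{|Z|^2/s^2}\le2\}$. We write
\[
Z\prec d^{-1/2}\qquad\text{if}\qquad \Pp(|Z|>\epsilon)\le Ke^{-cd\epsilon^2}\quad\text{for all }0<\epsilon\le1 .
\]
Time integrals without limits run over $[0,T]$.

\section{Methods}
We first state the description of one epoch. We then prove it on average over the field, and finally for a fixed field and all controls.

\subsection{The DMFT equations of one epoch}
Fix $(m,q)\in\cD$ and put $q_{xx}=1$, $q_{xy}=q_{yx}=m$, $q_{yy}=q$.

\paragraph{The processes for $x$ and $y$.} For $o,o'\in\{x,y\}$, with $\mu_o(t)=\mu(C_{oo}(t,t))$,
\begin{equation}\label{eq:fwd}
\begin{split}
R_o(t,s)&=\one_{s\le t}\exp\Big(-\int_s^t\mu_o(u)\de u\Big),\\
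C_{oo'}(t,s)&=R_o(t,0)R_{o'}(s,0)+\iint R_o(t,u)R_{o'}(s,u')\,G(C_{oo'}(u,u'),q_{oo'})\de u\de u'.
\end{split}
\end{equation}

\paragraph{The process for $\pi$.} Put $C_{o\pi}(t,s)=C_{\pi o}(s,t)$ for $o\in\{x,y\}$, and
\[
M_o(t,u)=R_{\pi o}(t,u)\,\partial_1G(C_{yo}(t,u),q_{yo}),\qquad \chi(t)=2\mu'(C_{yy}(t,t))\,C_{\pi y}(t,t).
\]
For $o\in\{x,y\}$ in the first equation and $o\in\{x,y,\pi\}$ in the second,
\begin{align}
(-\partial_t+\mu_y(t))R_{\pi o}(t,s)&=\int M_o(t,u)R_o(u,s)\de u-\one_{o=y}\,\chi(t)R_y(t,s),\label{eq:Rpi}\\
(-\partial_t+\mu_y(t))C_{\pi o}(t,s)&=\sum_{o'\in\{x,y\}}\int M_{o'}(t,u)C_{o'o}(u,s)\de u-\chi(t)C_{yo}(t,s)\notag\\
&\quad+\one_{o=\pi}\int C_{\pi\pi}(t,u)\,\partial_1G(C_{yy}(t,u),q)R_y(u,s)\de u.\label{eq:Cpi}
\end{align}
At $t=T$ we impose $R_{\pi y}=R_y$, $R_{\pi x}=-R_x$ and $C_{\pi o}=C_{yo}-C_{xo}$.

\paragraph{Learning dynamics.} Training sees the solution only through four functions of $(m,q)$:
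\begin{equation}\label{eq:ABN}
\begin{aligned}
A&=\iint R_{\pi y}\,\partial_2G(C_{yy},q),& B&=\iint R_{\pi x}\,\partial_2G(C_{yx},m),\\
N&=\iint C_{\pi\pi}\,\partial_2G(C_{yy},q),\qquad& \cL&=\tfrac12(C_{yy}+C_{xx}-2C_{yx})(T,T).
\end{aligned}
\end{equation}

\begin{theorem}[One epoch, all controls]\label{thm:one}
Equations \eqref{eq:fwd}--\eqref{eq:Cpi} have a unique bounded solution, which is smooth in $(m,q)$ on a neighborhood of $\cD$. For every $Q\ge1$ there is a set $\mathcal E$ of fields, of probability at least $1-Ke^{-d}$, with the following property. For every $W\in\mathcal E$, every unit $\theta^*$, every $|\theta|\le Q$, all unit $v\in\R^{d_\theta}$ and $w\in\R^d$, all $t,s\le T$ and all $o,o'\in\{x,y,\pi\}$,
\begin{align}
\|o(t)\cdot o'(s)-C_{oo'}(t,s)\|_{\psi_2}+\|w\cdot o(t)\|_{\psi_2}&\le K/\sqrt d,\label{eq:one0}\\
\|v\cdot(g-A\theta-B\theta^*)\|_{\psi_2}&\le K\rho/\sqrt d,\label{eq:one1}\\
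\big\||g|^2-|A\theta+B\theta^*|^2-\sigma N\big\|_{\psi_2}+\|\ell-\cL\|_{\psi_2}&\le K\rho^2/\sqrt d.\label{eq:one2}
\end{align}
The norms refer to the randomness of $z$ alone.
\end{theorem}

In particular $\theta$, $v$ and $w$ may depend arbitrarily on the field and on earlier samples.

\subsection{A priori bounds}\label{sec:apriori}
Let $\cW$ be the set of $W$ such that every contraction of every $W^{pk}$ with unit vectors is at most $K_0$ in modulus. It is convex and compact. Each contraction is $\mathcal N(0,1/d)$. A union bound over nets of fixed mesh, which have $e^{O(d)}$ points, gives $\Pp(\cW^c)\le e^{-d}$ for $K_0$ large.

Let $W\in\cW$, $|z|\le1$, and let $\theta,\theta^*$ lie in a fixed ball. Then
\[
\tfrac12\partial_t|y|^2\le-\mu(|y|^2)|y|^2+K(1+|y|)^{P+1},
\]
which is negative for large $|y|$. So $y$ is bounded, and so is $x$. On bounded sets of states, the right-hand sides of \eqref{eq:xy} and \eqref{eq:pi} have derivatives of every order with operator norms bounded independently of $d$. By Gr\"onwall's inequality:
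\begin{equation}\label{eq:smooth}
\text{$x,y,\pi,g$ and their derivatives of any fixed order in $(W,z,\theta,\theta^*)$ are bounded by $K$.}
\end{equation}
The same holds for the propagators of the linearized equations, in operator norm.

Let $\nu$ be the law of $W$ conditioned on $\cW$. In the rest of Section 3, $\E$ averages over $W\sim\nu$ and $z$, while $\E_z$ averages over $z$ only. A Gaussian conditioned on a convex set satisfies the same Poincar\'e and logarithmic Sobolev inequalities as the Gaussian itself \cite{BL}. Hence, for an $L$-Lipschitz function $\phi(W)$,
\begin{equation}\label{eq:conc}
\operatorname{Var}_\nu\phi\le d^{-1}\E|\nabla\phi|^2,\qquad \E e^{r(\phi-\E\phi)}\le e^{r^2L^2/2d}.
\end{equation}
For an $L$-Lipschitz function $\phi(z)$ on the sphere, $\|\phi-\E_z\phi\|_{\psi_2}\le KL/\sqrt d$ \cite[Chapter 5]{V}.

Thus bounded $K$-Lipschitz functions $Y_1,\dots,Y_j$ of $(W,z)$ have variance $O(1/d)$. For smooth $F$, Taylor's formula gives
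\begin{equation}\label{eq:factor}
\E F(Y_1,\dots,Y_j)=F(\E Y_1,\dots,\E Y_j)+O(1/d).
\end{equation}
This applies to scalar products of the vectors in \eqref{eq:smooth} and to normalized traces of response matrices.

\subsection{Derivation of the DMFT equations}\label{sec:derivation}
In this subsection the controls are deterministic, and $\approx$ means equality up to $O(1/d)$. Let $H$ be a variation of $W$. A \emph{source with free slot $j$} is a vector $S\,H^{pk}[b_0,\dots,b_{j-1},\,\cdot\,,b_{j+1},\dots,b_{p+k}]$. Here the vectors $b_l$ and the matrix $S$ may depend on $W$, and have bounded Euclidean and operator norm respectively.

\begin{lemma}\label{lem:wick}
Let $a_0,\dots,a_{p+k}$ be bounded vectors that are smooth functions of $W\in\cW$. Suppose that the derivative of each along $H$ is a finite sum of time integrals of sources. Then
\[
\E\,W^{pk}[a_0,\dots,a_{p+k}]\approx\E\sum_i{\sum}'\ \frac{\tr S}{d}\prod_{l\ne i}a_l\cdot b_l ,
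\]
where $\sum'$ sums and integrates over those sources of $a_i$ that involve $H^{pk}$ and have free slot $i$.
\end{lemma}

\begin{proof}
The tensor $V=\bigotimes_ia_i$ is bounded and $K$-Lipschitz on $\cW$. Extend it to all $W$ by composing with the projection onto $\cW$. Under the unconditioned Gaussian law, the mean of $\langle W^{pk},V\rangle$ equals the mean of $d^{-1}\operatorname{div}_{W^{pk}}V$. The set $\cW^c$ contributes at most $d^Ke^{-d/2}$ to each side. So the identity holds under $\nu$ with an exponentially small error.

We have $d^{-1}\operatorname{div}_{W^{pk}}V=\E_H\langle H^{pk},DV[H]\rangle$, where $H$ is an independent copy of the Gaussian tensors. Insert a source of $a_i$ with free slot $j$. It contributes nothing unless it involves $H^{pk}$. If $j=i$, it contributes the stated term. If $j\ne i$, it contributes $d^{-1}(b_i\cdot Sa_j)\prod_{l\ne i,j}a_l\cdot b_l=O(1/d)$.
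\end{proof}

\begin{lemma}\label{lem:annealed}
Equations \eqref{eq:fwd}--\eqref{eq:Cpi} have a unique bounded solution. It is smooth in $(m,q)$ near $\cD$ and, after rescaling time to $[0,1]$, jointly smooth in $T\ge0$. Uniformly for bounded $\theta$, unit $\theta^*,v$ and $t,s\le T$,
\begin{gather*}
\E\,o(t)\cdot o'(s)\approx C_{oo'}(t,s),\qquad \E\ell\approx\cL,\\
\E\,v\cdot g\approx v\cdot(A\theta+B\theta^*),\qquad \E|g|^2\approx|A\theta+B\theta^*|^2+\sigma N.
\end{gather*}
\end{lemma}

\begin{proof}
Add infinitesimal forces to the equations for $\dot x$, $\dot y$ and $-\dot\pi$. Let $\bR_{oo'}(t,s)$ be the $d\times d$ response of $o(t)$ to the force on $o'$ at time $s$. Each of $x,y$ responds only to its own force, and $\bR_{\pi\pi}(t,s)=\bR_{yy}(s,t)^\top$. The derivative of $o(t)$ along $H$ is
\begin{equation}\label{eq:var}
\int\Big[\bR_{ox}(t,u)f_H(x(u),\theta^*)+\bR_{oy}(t,u)f_H(y(u),\theta)+\bR_{o\pi}(t,u)Df_H(y(u),\theta)^\top\pi(u)\Big]\de u .
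\end{equation}
The first two terms have free slot $0$. The third has its free slot among $1,\dots,p$, and occurs only for $o=\pi$. In particular, a copy of $x$ or $y$ placed in a slot other than $0$ has no source that contributes in Lemma~\ref{lem:wick}.

In Steps 1--3 only, $C_{oo'}$, $R_o$ and $R_{\pi o}$ denote the finite-$d$ averages of $o(t)\cdot o'(s)$, $d^{-1}\tr\bR_{oo}$ and $d^{-1}\tr\bR_{\pi o}$. The quantities $\mu_o,M_o,\chi,A,B,N$ are built from these averages. We factorize by \eqref{eq:factor} throughout, and omit the control from the arguments of $f$.

\emph{Step 1: responses.} Fix $o\in\{x,y\}$ and $s$. Let $\xi$ be an independent uniform unit vector of $\R^d$, included in the average $\E$. Put $\hat x(t)=\bR_{xo}(t,s)\xi$, $\hat y(t)=\bR_{yo}(t,s)\xi$ and $\hat\pi(t)=\bR_{\pi o}(t,s)\xi$. These vectors solve the linearized equations. Averaging $\xi\cdot S\xi$ over $\xi$ gives $d^{-1}\tr S$. Averaging a product of two bounded linear forms in $\xi$ gives $O(1/d)$, and we call such a product negligible.

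The hatted vectors have two kinds of sources. The \emph{direct} ones are the linearizations of the three forces in \eqref{eq:var}, carried by the same response matrices. The \emph{indirect} ones come from the variation of $x,y,\pi$ in the coefficients of the linearized equations. They are the three forces in \eqref{eq:var}, carried by bounded matrices that are linear in $\xi$. All sources of $\hat x$ and $\hat y$ have free slot $0$.

For $t>s$ we have $\partial_t\hat o=-\mu\hat o-2\mu'(o\cdot\hat o)o+Df(o)\hat o$, with $\hat o(s)=\xi$. Take the scalar product with $\xi$. The second term is negligible. In the third, slot $0$ holds $\xi$, which has no sources, so Lemma~\ref{lem:wick} gives $O(1/d)$. Hence $\partial_tR_o\approx-\mu_oR_o$, which is the first line of \eqref{eq:fwd} up to $O(1/d)$.

Next linearize \eqref{eq:pi} and take the scalar product with $\xi$. The terms directed along $y$ or $\pi$ are negligible. This leaves
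\[
(-\partial_t+\mu_y)R_{\pi o}\approx-\one_{o=y}\chi R_y+\E\,\hat\pi\cdot Df(y)\xi+\E\,\pi\cdot D^2f(y)[\hat y,\xi].
\]
In both expectations only slot $0$ contributes. In the last one, every term contains a factor $(\hat y(t)\cdot o'(u))(\xi\cdot o'(u))$ and is negligible. In the other, an indirect source gives a factor $(d^{-1}\tr S)(\xi\cdot o'(u))$ with $S$ linear in $\xi$, which is also negligible. The direct source $\bR_{\pi o}(t,u)Df_H(o(u))\hat o(u)$ gives
\[
\frac{\tr\bR_{\pi o}(t,u)}d\Big[\partial_1G\;\xi\cdot\hat o(u)+\partial_1^2G\;(\xi\cdot o(u))(y(t)\cdot\hat o(u))\Big],
\]
with the derivatives of $G$ evaluated at $(y(t)\cdot o(u),q_{yo})$. The second term is negligible, and the first averages to $M_o(t,u)R_o(u,s)$. We obtain \eqref{eq:Rpi} up to $O(1/d)$.

\emph{Step 2: correlations.} For $o,o'\in\{x,y\}$, Lemma~\ref{lem:wick} applied to $o'(s)\cdot f(o(t))$ gives
\[
(\partial_t+\mu_o(t))C_{oo'}(t,s)\approx\int R_{o'}(s,u)\,G(C_{oo'}(t,u),q_{oo'})\de u .
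\]
At $s=0$ this yields $C_{oo'}(t,0)\approx R_o(t,0)$. By symmetry $C_{oo'}(0,s)\approx R_{o'}(s,0)$. Integrating in $t$ gives the second line of \eqref{eq:fwd} up to $O(1/d)$.

For $o\in\{x,y,\pi\}$, take the scalar product of \eqref{eq:pi} with $o(s)$ and apply the lemma to $\pi(t)\cdot Df(y(t))o(s)$. The sources of $\pi(t)$ with free slot $0$ give $\sum_{o'}\int M_{o'}(t,u)C_{o'o}(u,s)\de u$. The vector $o(s)$ occupies one of the slots $1,\dots,p$. It contributes only if $o=\pi$, through the third term of \eqref{eq:var}. Summing over its $p$ positions gives the last term of \eqref{eq:Cpi}. So \eqref{eq:Cpi} holds up to $O(1/d)$. The terminal conditions hold exactly.

\emph{Step 3: the gradient.} In $v\cdot g=\int\pi\cdot D_\theta f(y)v$ only slot $0$ contributes, and we get $\E\,v\cdot g\approx A\,v\cdot\theta+B\,v\cdot\theta^*$. Now replace $v$ by $g$. Slot $0$ gives $A\,\E g\cdot\theta+B\,\E g\cdot\theta^*\approx|A\theta+B\theta^*|^2$. In addition, $g$ occupies a control slot. Its only sources with a free control slot are those in $\int D_\theta f_H(y(u))^\top\pi(u)\de u$. They are carried by the identity of $\R^{d_\theta}$, whose trace is $\sigma d$, so they contribute $\sigma N$.

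\emph{Step 4: the limit.} Take two bounded families satisfying \eqref{eq:fwd} up to errors $\epsilon$. Let $e(t)$ be the largest difference between their correlations on $[0,t]^2$. Then $e(t)\le K\epsilon+K\int_0^te$, so $e(T)\le K\epsilon$. Hence the finite-$d$ averages form a Cauchy sequence. Their limit is the unique bounded solution of \eqref{eq:fwd}, and they lie within $O(1/d)$ of it.

Given this solution, the equations for $(R_{\pi x},R_{\pi y},C_{\pi x},C_{\pi y})(t,\cdot)$ form a linear backward evolution with bounded coefficients. Once these are known, the same is true for $C_{\pi\pi}(t,\cdot)$. Picard iteration and Gr\"onwall's inequality give existence, uniqueness and the error $O(1/d)$.

Finally, write each of these three systems in integral form on continuous functions on $[0,1]^2$. Its linearization is $I-\mathcal V$, where $\mathcal V$ is of Volterra type, so that $\|\mathcal V^j\|\le K^j/j!$. It is therefore invertible, and the implicit function theorem gives smoothness in $(m,q,T)$.
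\end{proof}

\subsection{A fixed field and an arbitrary control}
Lemma~\ref{lem:annealed} cannot be iterated, because $\theta_1$ already depends on $W$. The next lemma removes this obstacle. It is here that the assumption $p\ge1$ is essential.

Let $\Omega$ be the convex set of $\omega=(\theta,\theta^*,\zeta,v,w)\in(\R^{d_\theta})^4\times\R^d$ with $|\theta|\le Q$ and the other four norms at most one. Its dimension $n$ satisfies $d\le n\le Kd$. An \emph{observable} is one of
\[
o(t)\cdot o'(s),\qquad w\cdot o(t),\qquad v\cdot g,\qquad |g|^2,\qquad \ell,
\]
or its first or second derivative in $\theta$ in the direction $\zeta$.

\begin{lemma}\label{lem:quenched}
With $\nu$-probability at least $1-Ke^{-d}$, every observable $h$ satisfies
\[
\sup_{\omega\in\Omega,\ t,s\le T}|\E_zh-\E h|\le K/\sqrt d .
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we fix $\omega$ and a unit direction $\omega_1=(\theta_1,\theta_1^*,\zeta_1,v_1,w_1)$. Consider the mixed derivatives of order at most three in $(\theta,\theta^*)$ along $(\zeta,0)$, $(\zeta_1,0)$ and $(\theta_1,\theta_1^*)$, including order zero. Call those of $x(t),y(t)$ \emph{forward vectors}, and those of $\pi(t)$ \emph{backward vectors}. Set
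\[
J_F(t)=\frac1{\sqrt d}+\sum_{a\text{ forward}}|\E_za(t)|,\qquad J_B(t)=\frac1{\sqrt d}+\sum_{a\text{ backward}}|\E_za(t)|,\qquad J=\int(J_F+J_B).
\]
These are functions of $W$.

\emph{Step 1: sensitivity to the field.} Let $a$ be a forward vector. It is $K$-Lipschitz in $z$, so $\|e\cdot a(t)\|_{L^2(z)}\le K|e|J_F(t)$ for every fixed vector $e$. Flatten $H^{pk}$ along one state slot, apply this bound to each row, and sum the squares. The tensor obtained by inserting $a(t)$ in that slot therefore has $L^2(z)$ norm at most $K|H|J_F(t)$. Contracting further slots with bounded vectors preserves this bound, even if they depend on $z$. The same holds for backward vectors, with $J_B$.

The forward vectors solve a closed system of differential equations. Their derivatives along $H$ solve a linear system with bounded coefficients and zero initial data, forced by contractions of the $H^{pk}$ with slot $0$ free. Since $p\ge1$, each contraction has a slot $1$, and this slot holds a forward vector at the current time. By Gr\"onwall's and Minkowski's inequalities,
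\begin{equation}\label{eq:sensF}
\|D_Wa(t)[H]\|_{L^2(z)}\le K|H|\int_0^tJ_F\qquad(a\text{ forward}).
\end{equation}
For the backward vectors, the forcing contractions hold a backward vector at the current time in slot $0$. The remaining forcing terms and the terminal data are bounded linear functions of the variations in \eqref{eq:sensF}. Therefore
\begin{equation}\label{eq:sensB}
\|D_Wa(t)[H]\|_{L^2(z)}\le K|H|\Big(\int_0^TJ_F+\int_t^TJ_B\Big)\qquad(a\text{ backward}).
\end{equation}
The vector $g$ and its mixed derivatives are time integrals of contractions with a backward vector in slot $0$. Their derivatives along $H$ are thus at most $K|H|J$ in $L^2(z)$.

Let $h_1$ be either $h$ or its derivative in $\omega$ along $\omega_1$. It is a finite sum of scalar products of the vectors just considered and of bounded fixed vectors. Hence, almost everywhere on $\cW$,
\begin{equation}\label{eq:selfbound}
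|\nabla_W\E_zh_1|\le KJ,\qquad |\nabla_WJ|\le KJ .
\end{equation}

\emph{Step 2: $J$ is typically small.} The map $(z,W^{pk})\mapsto(-z,(-1)^{p+1}W^{pk})$ preserves the law of $(z,W)$ and changes the signs of $x,y,\pi$. So $\E a(t)=0$ for every forward or backward vector. Apply the Poincar\'e inequality \eqref{eq:conc} to each of the $d$ coordinates of $\E_za(t)$. For a forward vector, \eqref{eq:sensF} gives
\[
\E|\E_za(t)|^2=\sum_{i=1}^d\operatorname{Var}_\nu(\E_za_i(t))\le K\,\E\Big(\int_0^tJ_F\Big)^2 .
\]
Thus $\E J_F(t)^2\le K/d+K\int_0^t\E J_F^2$, and so $\E J_F(t)^2\le K/d$. In the same way \eqref{eq:sensB} gives $\E J_B(t)^2\le K/d+K\int_t^T\E J_B^2$. We conclude that $\E J\le K/\sqrt d$.

\emph{Step 3: moments of order $d$.} Put $\Psi=J+|\E_zh_1-\E h_1|>0$. By Step 2 and the Poincar\'e inequality, $\E\Psi\le K/\sqrt d$. By \eqref{eq:selfbound}, $|\nabla\Psi|\le K\Psi$. As $\cW$ is convex, $\log\Psi$ is $K$-Lipschitz. The second inequality in \eqref{eq:conc} and Jensen's inequality give, for $r=2n$,
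\begin{equation}\label{eq:moment}
\|\Psi\|_{L^r(\nu)}\le e^{Kr/d}\,\E\Psi\le K/\sqrt d .
\end{equation}

\emph{Step 4: chaining.} Let $F(\omega)=\E_zh-\E h$, for fixed $t,s$. The bound \eqref{eq:moment} is uniform in $\omega$ and $\omega_1$. Integrating along segments gives
\[
\|F(\omega)\|_{L^r}\le K/\sqrt d,\qquad \|F(\omega)-F(\omega')\|_{L^r}\le K|\omega-\omega'|/\sqrt d .
\]
Take $2^{-j}$-nets of $\Omega$ with at most $(K2^j)^n$ points, and link each point to a nearest point of the preceding net. The $L^r$ norm of a maximum of $M$ variables is at most $M^{1/r}$ times the largest of their $L^r$ norms. Since $r=2n$ and $F$ is continuous,
\[
\Big\|\sup_\Omega|F|\Big\|_{L^r}\le\frac K{\sqrt d}\sum_{j\ge0}(K2^j)^{1/2}\,2^{-j}\le\frac K{\sqrt d}.
\]
By Markov's inequality, the supremum exceeds $eK/\sqrt d$ with probability at most $e^{-r}\le e^{-2d}$. Observables are $K$-Lipschitz in $t,s$. A union bound over a time grid of mesh $1/d$ completes the proof.
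\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\mathcal E\subset\cW$ be the event of Lemma~\ref{lem:quenched}. The bound \eqref{eq:one0} follows from Lemmas~\ref{lem:annealed} and~\ref{lem:quenched}, the identity $\E o(t)=0$, and concentration on the sphere.

It remains to gain the powers of $\rho$. Take $h=v\cdot g$ with $j=1$, or $h\in\{|g|^2,\ell\}$ with $j=2$. Let $\bar h$ be the limit of $\E h$ given by Lemma~\ref{lem:annealed}. Regard both as functions of $s$ on the line $\theta=\theta^*+s\zeta$, with $|\zeta|=1$. At $s=0$ we have $x=y$ and $g=0$, so $|h|\le K|s|^j$. The function $\bar h$ depends only on the scalar products of $\theta,\theta^*,v$. Letting $d\to\infty$ with these fixed gives $|\bar h|\le K|s|^j$ as well.

By Lemma~\ref{lem:annealed} on the ball of radius $Q+1$, the difference $\E h-\bar h$ is $O(1/d)$. It has four bounded derivatives in $s$. Centered differences of step $d^{-1/4}$ then show that its first two derivatives are $O(d^{-1/2})$. Together with Lemma~\ref{lem:quenched}, this gives $|\partial_s^j(\E_zh-\bar h)|\le K/\sqrt d$ on the segment from $\theta^*$ to $\theta$. Taylor's formula at $s=0$ yields $|\E_zh-\bar h|\le K\rho^j/\sqrt d$.

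The same formula and \eqref{eq:smooth} show that $h$ is $K\rho^j$-Lipschitz in $z$. Concentration on the sphere now proves \eqref{eq:one1} and \eqref{eq:one2}.
\end{proof}

\subsection{Global structure of the DMFT equations}
We record the properties of \eqref{eq:ABN} that govern training.

\begin{lemma}\label{lem:signs}
\begin{enumerate}
\item[(i)] $A=2\partial_q\cL$, $B=\partial_m\cL$, and $0\le N\le K\rho^2$ on bounded subsets of $\cD$.
\item[(ii)] $B=-m^{k_*-1}\Gamma(m,q)$, where $\Gamma$ is smooth and is positive for $m\ge0$.
\item[(iii)] $N(0,q)>0$ for $q>0$.
\item[(iv)] If $G_{1k}>0$ for some $k\ge1$, then $\cL(m,m^2)\ge c(m-1)^2$ for $m$ near $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On a plane of controls containing $\theta^*$, the function $\E\ell$ and its gradient converge locally uniformly to $\cL$ and $A\theta+B\theta^*$. This identifies $A$ and $B$ for $m^2<q$, and hence on $\cD$. By \eqref{eq:factor},
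\begin{equation}\label{eq:Npos}
N=\lim_{d\to\infty}\ \sum_{p,\ k\ge1}kG_{pk}\,q^{k-1}\,\E\Big|\int\pi(t)\otimes y(t)^{\otimes p}\de t\Big|^2 ,
\end{equation}
and $|\pi|\le K\rho$. This gives the bounds on $N$.

(ii) Let $m\ge0$. Then $C_{yx}>0$, since at a zero with minimal $t+s$ the right side of \eqref{eq:fwd} would be positive. In integral form, \eqref{eq:Rpi} is a linear Volterra equation for $-R_{\pi x}$. Its kernel is non-negative and its inhomogeneous term is $R_y(T,t)R_x(T,s)>0$. So $R_{\pi x}<0$. Now factor $m^{k_*-1}$ out of $\partial_2G(C_{yx},m)$.

(iii) Choose $k\ge1$ and $p$ with $G_{pk}>0$, and put $\phi=W^{pk}[\,\cdot\,,z,\dots,z,\theta^*,\dots,\theta^*]$. Pair the tensor in \eqref{eq:Npos} with the bounded tensor $\phi\otimes z^{\otimes p}$. For $m=0$, Lemma~\ref{lem:wick} and \eqref{eq:factor} show that the mean of this pairing tends to
\[
\sqrt{G_{pk}}\iint R_{\pi x}(t,u)R_x(u,0)^pR_y(t,0)^p\de u\de t<0 .
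\]
So the corresponding term of \eqref{eq:Npos} is positive.

(iv) Take $\phi$ as above with $p=1$, and let $\theta=m\theta^*$. Then $\E\,y(T)\cdot z\to R_y(T,0)$, and Lemma~\ref{lem:wick} gives $\E\,y(T)\cdot\phi\to\sqrt{G_{1k}}\,m^kTR_y(T,0)$. The case $m=1$ describes $x$. Hence
\[
\E\,(y(T)-x(T))\cdot(\phi-\sqrt{G_{1k}}\,Tz)\to\sqrt{G_{1k}}\,T(m^k-1)R_y(T,0),
\]
and the Cauchy--Schwarz inequality concludes.
\end{proof}

Put $A_\kappa=A+\kappa(q-1)$. Define $\Phi:\cD\to\cD$, $(m,q)\mapsto(m_+,q_+)$, by
\begin{equation}\label{eq:Phi}
m_+=(1-\gamma A_\kappa)m-\gamma B,\qquad q_+-m_+^2=(1-\gamma A_\kappa)^2(q-m^2)+\gamma^2\sigma N .
\end{equation}
We also use the coordinates $a=m-1$ and $b=q-m^2$, for which $\rho^2=a^2+b$. Their images under $\Phi$ are $a_+$ and $b_+$.

Let $X_\alpha=(m_\alpha,q_\alpha)$ be the statistics of $\theta_\alpha$, and let $\ell_\alpha$ be the loss at epoch $\alpha$. Expand $\theta^*\cdot(\theta_{\alpha+1}-\theta^*)$ and $|\theta_{\alpha+1}-\theta^*|^2$ using \eqref{eq:sgd}. The penalty term is $O(\rho_\alpha)$, and so are $a_{\alpha+1}$ and $a_+$. On $\mathcal E$, whenever $|\theta_\alpha|\le Q$, Theorem~\ref{thm:one} therefore gives
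\begin{equation}\label{eq:rec}
\begin{gathered}
X_{\alpha+1}=\Phi(X_\alpha)+\rho_\alpha Z_\alpha,\qquad (a_{\alpha+1}^2,b_{\alpha+1})=(a_+^2,b_+)(X_\alpha)+\rho_\alpha^2Z'_\alpha,\\
\ell_\alpha=\cL(X_\alpha)+\rho_\alpha^2Z''_\alpha .
\end{gathered}
\end{equation}
Conditionally on $W$ and the past, $Z_\alpha,Z'_\alpha,Z''_\alpha$ have $\psi_2$ norm at most $K/\sqrt d$. The constant depends on $Q$ but not on $\alpha$. We set these variables to zero off $\mathcal E$ and when $|\theta_\alpha|>Q$.

For $\kappa=0$, \eqref{eq:Phi} is the learning dynamics of \cite[Section 4.2.1]{U} with kernels that are diagonal in the epochs:
\[
M_R^\theta(\alpha,\beta)=-\delta_{\alpha\beta}A/\sigma,\qquad V(\alpha)=-B/\sigma,\qquad M_C^\theta(\alpha,\beta)=\delta_{\alpha\beta}N/\sigma .
\]
Equations \eqref{eq:fwd}--\eqref{eq:Cpi} are the equal-epoch part of the inference equations there. The sign of our memory term for $R_{\pi x}$ agrees with the effective process of \cite{U}; the response equation displayed there has the opposite sign.

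\section{Learning curves}
Let $\bar X_\alpha=(\bar m_\alpha,\bar q_\alpha)=\Phi^\alpha(0,1)$. The error of this prediction is
\[
\Delta_\alpha=|X_\alpha-\bar X_\alpha|+|\ell_\alpha-\cL(\bar X_\alpha)| .
\]
Define also $C_{\theta\theta}(\beta,\beta)=\bar q_\beta$ and, for $\alpha\ge\beta$,
\[
C_{\theta\theta}(\alpha+1,\beta)=(1-\gamma A_\kappa(\bar X_\alpha))\,C_{\theta\theta}(\alpha,\beta)-\gamma B(\bar X_\alpha)\,\bar m_\beta .
\]

\subsection{Long training times and the critical learning rate}
The Teacher $(1,1)$ is a fixed point of $\Phi$. Set
\[
e_\parallel=2\kappa+\frac{{\rm d}^2}{{\rm d}m^2}\cL(m,m^2)\Big|_{m=1},\qquad e_\perp=A(1,1)=-B(1,1)>0,\qquad N_\perp=\partial_qN(1,1)\ge0 .
\]
By Lemma~\ref{lem:signs}(i), Taylor expansion in $(a,b)$ gives, for a constant $K_1$,
\begin{equation}\label{eq:lin}
a_+=(1-\gamma e_\parallel)a+O(\rho^2),\qquad b_+=\Lambda_\perp b+K_1a^2+O(\rho^3),
\end{equation}
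where $\Lambda_\perp=(1-\gamma e_\perp)^2+\gamma^2\sigma N_\perp$. Put $\Lambda_\parallel=(1-\gamma e_\parallel)^2$ and $\Lambda=\max(\Lambda_\parallel,\Lambda_\perp)$.

Call a fixed point \emph{linearly stable} if $D\Phi$ has spectral radius less than one there. The Jacobian of \eqref{eq:lin} is triangular, so the Teacher is linearly stable exactly when $\Lambda<1$. If $e_\parallel>0$, this means
\begin{equation}\label{eq:etac}
\eta<\eta_c:=2\sigma\min\Big\{\frac1{e_\parallel},\ \frac{e_\perp}{e_\perp^2+\sigma N_\perp}\Big\}.
\end{equation}
We have $e_\parallel>0$ if $\kappa>0$. By Lemma~\ref{lem:signs}(iv), this also holds at $\kappa=0$ for the example of \cite{U}, at every $T$.

\begin{theorem}[Learning curves]\label{thm:curve}
\begin{enumerate}
\item[(a)] Fix epochs $\beta\le\alpha$, times $t,s$ and $o,o'\in\{x,y,\pi\}$. Each of
\[
\Delta_\alpha,\qquad\theta_\alpha\cdot\theta_\beta-C_{\theta\theta}(\alpha,\beta),\qquad o_\alpha(t)\cdot o'_\beta(s)-\delta_{\alpha\beta}C_{oo'}(t,s;\bar X_\alpha)
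\]
is $\prec d^{-1/2}$.
\item[(b)] If $\bar X_\alpha$ converges to a linearly stable fixed point, then $\Delta_\alpha\prec d^{-1/2}$ with the same constants for all $\alpha\le e^{cd}$.
\item[(c)] If $\bar X_\alpha\to(1,1)$ and $\Lambda<1$, then
\[
\sup_{\alpha\ge0}\Delta_\alpha\prec d^{-1/2}.
\]
For every $\Lambda'\in(\Lambda,1)$, with probability at least $1-Ke^{-cd}$,
\[
|\theta_\alpha-\theta^*|^2\le K\Lambda'^{\,\alpha}\qquad\text{for all }\alpha\ge0 .
\]
\item[(d)] If $\Lambda>1$, there is $r>0$ with the following property. For each $\rho_0\in(0,r)$, some initial control at distance $\rho_0$ from $\theta^*$ is driven to a distance larger than $r$ within $K\log(1/\rho_0)$ epochs, with probability at least $1-K\log(1/\rho_0)e^{-cd}$.
\end{enumerate}
\end{theorem}

The order $d^{-1/2}$ cannot be improved, since it is the order of $m_0$.

\begin{proof}
(a) On $\cW$, the first $\alpha$ iterates lie in a deterministic ball, by \eqref{eq:smooth} and induction. Choose $Q$ accordingly. We have $X_0-\bar X_0\prec d^{-1/2}$, and $\Phi,\cL$ are locally Lipschitz. So \eqref{eq:rec} gives the bound on $\Delta_\alpha$ by induction. The bound on $\theta_\alpha\cdot\theta_\beta$ follows by induction from \eqref{eq:one1}, with $v$ along $\theta_\beta$. The last bound follows from \eqref{eq:one0}, with $w$ along $o'_\beta(s)$ when $\beta<\alpha$.

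(b) Choose a norm $\|\cdot\|$ and a ball $U$ of radius $r$ around the fixed point, on which $\Phi$ is a contraction with factor $\varrho<1$. Choose $\alpha_0$ so that $\bar X_{\alpha_0}$ lies in the ball of radius $r/2$. By (a), $X_{\alpha_0}\in U$ with probability at least $1-Ke^{-cd}$. To leave $U$, the process needs $\|\rho_\alpha Z_\alpha\|>(1-\varrho)r$. This has probability at most $2e^{-c'd}$ per epoch. So the process stays in $U$ for $e^{c'd/2}$ epochs, except with exponentially small probability. While it stays there,
\begin{equation}\label{eq:contract}
\|X_\alpha-\bar X_\alpha\|\le\|X_{\alpha_0}-\bar X_{\alpha_0}\|+\sum_{\alpha_0\le i<\alpha}\varrho^{\alpha-1-i}\rho_i\|Z_i\| .
\end{equation}
Bound $\rho_i$ by a constant and use the triangle inequality for the $\psi_2$ norm. The loss is controlled by the last identity of \eqref{eq:rec}.

(c) Fix $\Lambda<\Lambda_1<\Lambda'$ and let $V=a^2+\delta b$. By \eqref{eq:lin}, we can choose $\delta$ and then $r_1$ so that $V\circ\Phi\le\Lambda_1V$ on $\{V\le r_1\}$, and so that this set lies in the ball $U$ of (b). There, \eqref{eq:rec} gives
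\[
V_{\alpha+1}\le\Lambda_1V_\alpha\,e^{K|Z'_\alpha|}.
\]
By (a), for a suitable $\alpha_0$ we have $V(\bar X_{\alpha_0})\le r_1/2$, and $V_{\alpha_0}\le r_1$ with probability at least $1-Ke^{-cd}$. Successive conditioning gives $\E\exp(cd\sum_{i<j}|Z'_{\alpha_0+i}|^2)\le2^j$. By the Cauchy--Schwarz and Markov inequalities,
\[
\Pp\Big(K\sum_{i<j}|Z'_{\alpha_0+i}|>j\log\frac{\Lambda'}{\Lambda_1}\Big)\le(2e^{-c'd})^j .
\]
The sum of these probabilities over all $j\ge1$ is exponentially small. Outside these events, induction gives $V_{\alpha_0+j}\le r_1\Lambda'^{\,j}$ for every $j$. This proves the second claim.

On the same event, \eqref{eq:contract} holds for all $\alpha\ge\alpha_0$. Therefore
\[
\sup_\alpha\Delta_\alpha\le K\sum_{\alpha\le\alpha_0}\Delta_\alpha+K\sum_{i\ge\alpha_0}\Lambda'^{\,i/2}\big(|Z_i|+|Z''_i|\big).
\]
The last series has $\psi_2$ norm at most $K/\sqrt d$.

(d) Choose $\Lambda_1>1$ smaller than each of $\Lambda_\parallel,\Lambda_\perp$ that exceeds one. Let $V=\pm a^2\pm\delta b$, with a plus sign exactly where the corresponding multiplier exceeds one. For small $\delta$ and $r$, \eqref{eq:lin} gives, when $\rho\le r$,
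\[
V\circ\Phi-\Lambda_1V\ge(|\Lambda_\parallel-\Lambda_1|-\delta|K_1|)a^2+\delta|\Lambda_\perp-\Lambda_1|b-K\rho^3\ge c\rho^2 .
\]
By \eqref{eq:rec}, an epoch with $\rho_\alpha\le r$ has $V_{\alpha+1}\ge\Lambda_1V_\alpha$, except with probability $2e^{-cd}$. Start with the whole displacement in an expanding coordinate, so that $V_0\ge\delta\rho_0^2$. Since $V\le\rho^2$, this growth can last at most $K\log(1/\rho_0)$ epochs.
\end{proof}

The bounds on $X_\alpha$ in this proof use only \eqref{eq:rec} and the starting point. They therefore apply from any initial overlap, and also from a stopping time. The constants in (c) are uniform over starting points in a compact subset of the basin of the Teacher, since a single $\alpha_0$ serves for the whole subset.

\subsection{Symmetry breaking}
Suppose that $k_*\ge2$. By Lemma~\ref{lem:signs}(ii), $\Phi(0,q)=(0,\varphi(q))$ for a scalar map $\varphi$. Hence $\bar m_\alpha=0$ for all $\alpha$, and no overlap appears in a fixed number of epochs. Define the transverse multiplier and the escape time by
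\[
\lambda(q)=\partial_mm_+(0,q)=1-\gamma A_\kappa(0,q)-\gamma\,\partial_mB(0,q),\qquad\tau_\epsilon=\min\{\alpha:|m_\alpha|\ge\epsilon\}.
\]

\begin{theorem}[Escape time]\label{thm:escape}
Let $k_*\ge2$. Suppose that $\bar q_\alpha\to q_\infty$ with $|\varphi'(q_\infty)|<1$, and put $\lambda=\lambda(q_\infty)$.
\begin{enumerate}
\item[(a)] If $|\lambda|<1$, then for every $\epsilon>0$ there are $K,c$ with $\Pp(\tau_\epsilon\le e^{cd})\le Ke^{-cd}$.
\item[(b)] If $|\lambda|>1$ and $\lambda(\bar q_\alpha)\ne0$ for all $\alpha$, then for every small enough $\epsilon>0$,
\[
\tau_\epsilon=\frac{\log d}{2\log|\lambda|}+O_{\Pp}(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The Jacobian at $(0,q_\infty)$ is triangular, with diagonal entries $\lambda$ and $\varphi'(q_\infty)$. Part (a) follows from Theorem~\ref{thm:curve}(b) and a union bound. We prove (b).

\emph{Step 1: the overlap is not too small.} Fix $\alpha_0$ and put $\Pi=\prod_{\alpha<\alpha_0}\lambda(\bar q_\alpha)$. Write $\theta_0=m_0\theta^*+(1-m_0^2)^{1/2}\theta_\perp$. The variable $m_0$ is independent of $\theta_\perp$, $W$ and the samples. Let $\phi_d(s)$ be the value of $m_{\alpha_0}$ when $m_0$ is replaced by $s\in[-\frac12,\frac12]$.

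On $\cW$, \eqref{eq:smooth} bounds $|\phi_d''|$ by a constant depending on $\alpha_0$. For each $s$, $\phi_d(s)$ converges in probability to the first coordinate of $\Phi^{\alpha_0}(s,1)$, whose derivative at $s=0$ is $\Pi$. Comparing difference quotients shows that $\phi_d'(0)\to\Pi$ in probability. Hence
\[
\sqrt d\,m_{\alpha_0}=\sqrt d\,\phi_d(0)+\Pi\sqrt d\,m_0+o_{\Pp}(1).
\]
The first term is independent of $\sqrt d\,m_0$, which has a bounded density. So, with $K$ independent of $\alpha_0$ and $L$,
\begin{equation}\label{eq:anti}
\limsup_{d\to\infty}\Pp\big(|m_{\alpha_0}|<L/\sqrt d\big)\le KL/|\Pi| .
\end{equation}
Our hypotheses imply that $|\Pi|\to\infty$ as $\alpha_0\to\infty$.

\emph{Step 2: growth.} Write $u=q-q_\infty$ and fix $1<\lambda_2<\lambda_1<|\lambda|$. In a small box $|m|\le\epsilon$, $|u|\le\epsilon_1$, we have
\[
m_+=m\big(\lambda+O(|m|+|u|)\big),\qquad|m_+|\ge\lambda_1|m|,\qquad|u_+|\le\varrho|u|+K|m|,
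\]
with $\varrho<1$. Take $\epsilon$ so small that $K\epsilon<(1-\varrho)\epsilon_1$.

Fix $\delta>0$. In the box, the constant in \eqref{eq:rec} does not depend on $\alpha_0$. By a union bound, there is $L_1$, independent of $\alpha_0$, such that with probability at least $1-\delta$,
\[
|\rho_{\alpha_0+j}Z_{\alpha_0+j}|\le L_1\sqrt{(1+j)/d}\qquad\text{for all $j$ before the exit from the box.}
\]
Choose $L$ such that $L(\lambda_1-\lambda_2)\lambda_2^j\ge L_1\sqrt{1+j}$ for all $j$. By \eqref{eq:anti} and Theorem~\ref{thm:curve}(a), we can then choose $\alpha_0$ and $L'$ such that, with probability at least $1-\delta$ for large $d$,
\[
\tau_\epsilon>\alpha_0,\qquad|u_{\alpha_0}|\le\epsilon_1,\qquad L\le\sqrt d\,|m_{\alpha_0}|\le L'.
\]
On these events and $\mathcal E$, induction gives $|m_{\alpha+1}|\ge\lambda_2|m_\alpha|$ from $\alpha_0$ until the exit. The exit thus occurs within $O(\log d)$ epochs. During this time the noise is $o(1)$, so $|u|\le\epsilon_1$ is preserved. The exit time is therefore $\tau_\epsilon$.

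\emph{Step 3: the constant.} The following sums run over $\alpha_0\le\alpha<\tau_\epsilon$. Geometric growth gives
\[
\sum|m_\alpha|\le K,\qquad\sum\frac{|\rho_\alpha Z_\alpha|}{|m_\alpha|}\le\frac{L_1}L\sum_{j\ge0}\sqrt{1+j}\,\lambda_2^{-j}\le K .
\]
Since $\sum|\rho_\alpha Z_\alpha|=o(1)$, the contraction in $u$ gives $\sum|u_\alpha|\le K$. Now sum the identity
\[
\log|m_{\alpha+1}/m_\alpha|=\log|\lambda|+O\big(|m_\alpha|+|u_\alpha|+|\rho_\alpha Z_\alpha|/|m_\alpha|\big).
\]
As $\epsilon\le|m_{\tau_\epsilon}|\le K\epsilon$, we find $(\tau_\epsilon-\alpha_0)\log|\lambda|=\frac12\log d+O(1)$. The last constant depends on $\delta$ and $\epsilon$ but not on $d$. This holds with probability at least $1-2\delta-o(1)$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Two explicit settings}
We now verify the hypotheses on the planar orbit, for every admissible $G,\mu,\sigma$, in two settings.
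\begin{enumerate}
\item[(I)] The inference time $T$ is arbitrary, $\kappa$ is large enough given $T$, and $\eta$ is small enough given $T$ and $\kappa$.
\item[(II)] There is no penalty ($\kappa=0$), and $T$ and $\eta T^2$ are small enough.
\end{enumerate}
None of these thresholds depends on $d$.

\begin{theorem}[Three timescales]\label{thm:explicit}
In both settings $\Lambda<1$, and the following hold.
\begin{enumerate}
\item[(a)] If $k_*=1$, the conclusions of Theorem~\ref{thm:curve}(c) hold.
\item[(b)] If $k_*=2$, then $\lambda>1$ and $\tau_\epsilon=\log d/(2\log\lambda)+O_{\Pp}(1)$ for small $\epsilon$. If moreover $G$ is even in $v$, then for every $\Lambda'\in(\Lambda,1)$, with probability tending to one,
\[
\min_\pm|\theta_\alpha\pm\theta^*|^2\le K\Lambda'^{\,\alpha-\tau_\epsilon}\qquad\text{for all }\alpha\ge\tau_\epsilon .
\]
\item[(c)] If $k_*\ge3$, then for every $\epsilon>0$ there are $K,c$ with $\Pp(\tau_\epsilon\le e^{cd})\le Ke^{-cd}$.
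\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a limiting gradient flow.} In (I), set $\hat\gamma=\gamma$, $I=[\frac12,2]$ and $\cL_0=\cL+\frac\kappa4(q-1)^2$. In (II), set $\hat\gamma=\gamma T^2$, $I=[0,2]$ and
\[
\cL_0=\tfrac12\big(\psi(q)-2\psi(m)+\psi(1)\big),\qquad\psi(v)=G(1,v)=\sum_k\psi_kv^k .
\]
For small $T$, \eqref{eq:xy} and \eqref{eq:pi} give, uniformly in $d$ on $\cW$,
\[
y(T)-x(T)=T\big(f(z,\theta)-f(z,\theta^*)\big)+O(T^2),\qquad\pi(t)=\pi(T)+O(T^2).
\]
Thus in (II) we have $\cL=T^2\cL_0+O(T^3)$ and $N=2T^4\psi'(q)\cL_0+O(T^5)$. By the joint smoothness in Lemma~\ref{lem:annealed}, $\cL/T^2$ and $N/T^4$ converge with all their derivatives in $(m,q)$ as $T\to0$.

In both settings, put $A_0=2\partial_q\cL_0$ and $B_0=\partial_m\cL_0=-m^{k_*-1}\Gamma_0$. Then $\Gamma_0>0$ for $m\ge0$. Let $\cK=\{(m,q)\in\cD:m\ge0,\ q\in I\}$ and write $\Phi={\rm id}+\hat\gamma\,\Xi$. As the small parameters tend to zero, $\Xi$ converges on $\cK$, with all derivatives, to
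\[
\Xi^0=-\big(A_0m+B_0,\ 2A_0q+2B_0m\big).
\]
This is the gradient flow of $\theta\mapsto\cL_0(\theta\cdot\theta^*,|\theta|^2)$, written in the variables $(m,q)$.

The second component of $\Xi^0$ points strictly into $I$ at each non-zero endpoint. In (I) this holds because $\kappa$ is large. In (II) it holds because $m\psi'(m)<2\psi'(2)$ for $0\le m\le\sqrt2$. Also $m_+\ge(1-\gamma A_\kappa)m$ on $\cK$. Hence both the flow and $\Phi$ preserve $\cK$ and the condition $m>0$.

\emph{Step 2: rest points.} At a rest point, $A_0\theta+B_0\theta^*=0$. If $m>0$, then $B_0<0$, so $\theta=m\theta^*$ and $m$ is a critical point of $\cL_0(m,m^2)$. In (I) this function is strongly convex for $m^2\in I$, because the penalty has second derivative $\kappa(3m^2-1)\ge\kappa/2$. In (II) its derivative is $\sum_kk\psi_km^{k-1}(m^k-1)$. In both cases $m=1$, and the second derivative there is positive.

The eigenvalues of $D\Xi^0(1,1)$ are minus this second derivative and $-2A_0(1,1)$. Both are negative. So, in a suitable Euclidean norm, $\Phi$ contracts a fixed neighborhood of the Teacher in $\cD$ by a factor $1-c\hat\gamma$. In particular $\Lambda<1$.

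On $m=0$ there is no rest point if $k_*=1$. If $k_*\ge2$ there is exactly one, $(0,q_0)$, where $q_0\in I$ is the zero of the increasing function $A_0(0,\cdot)$. In (II), $q_0=0$.

\emph{Step 3: the basin of the Teacher.} A bounded gradient trajectory converges to a rest point when these are finite in number. If $k_*=1$, every trajectory in $\cK$ therefore converges to $(1,1)$. By compactness, the flow brings all of $\cK$ well inside the contracting neighborhood in bounded time. On bounded time intervals, the orbits of ${\rm id}+\hat\gamma\,\Xi$ converge uniformly to the flow. So every orbit of $\Phi$ in $\cK$ converges to $(1,1)$ once the parameters are small. This proves (a).

If $k_*=2$, then $\Xi^0_1=m(\Gamma_0-A_0)\ge cm$ near $(0,q_0)$. No trajectory with $m>0$ can converge to that point. The preceding argument thus applies to $\cK\cap\{m\ge m_1\}$, for any fixed $m_1>0$.

Choose $m_1$, independently of the small parameters, so that two properties hold for $0\le m\le m_1$. First, $\Xi_1\ge cm$ when $q$ is in a neighborhood of $q_0$. Second, outside a smaller neighborhood, $\Xi_2$ points towards $q_0$ with modulus at least $c$. An orbit that remained in $0<m<m_1$ would eventually stay in the first neighborhood. There $m$ grows geometrically, which is a contradiction. Hence all of $\cK\cap\{m>0\}$ lies in the basin of the Teacher for $\Phi$.

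\emph{Step 4: the line $m=0$, for $k_*\ge2$.} Here $\varphi(q)=(1-\gamma A_\kappa)^2q+\gamma^2\sigma N$.

In (I), write $\varphi(q)-q=\hat\gamma q\,\Theta(q)$. Then $\Theta\to-2A_0(0,q)$ in $C^1(I)$.

In (II), \eqref{eq:ABN} shows that $A$ and $N$ are divisible by $q^{k_*-1}$. Write $\varphi(q)-q=\hat\gamma q^{k_*-1}\Theta(q)$. Then $\Theta\to-2\sum_{k\ge k_*}k\psi_kq^{k-k_*+1}$ in $C^1(I)$, and
\[
\Theta(0)=\hat\gamma\sigma\big[k_*\psi_{k_*}(\psi(1)-\psi(0))+o(1)\big]>0 .
\]

In both cases $\Theta'<0$, and $\Theta$ has a unique zero $q_\infty$. This zero is interior to $I$ and tends to $q_0$. For small $\hat\gamma$, the map $\varphi$ is increasing and $\lambda(q)>0$ on $I$. Hence $\bar q_\alpha\to q_\infty$ monotonically, and $0<\varphi'(q_\infty)<1$.

If $k_*\ge3$, then $\partial_mB(0,q)=0$. The fixed point equation and Lemma~\ref{lem:signs}(iii) give
\[
\lambda^2=1-\gamma^2\sigma N(0,q_\infty)/q_\infty<1 .
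\]
Theorem~\ref{thm:escape}(a) now proves (c).

If $k_*=2$, then $\lambda=1+\hat\gamma(\Gamma_0(0,q_0)+o(1))>1$, and Theorem~\ref{thm:escape}(b) gives the escape time. Its proof also shows that $q_{\tau_\epsilon}\in I$ with probability tending to one. If $G$ is even in $v$, the Teachers $\pm\theta^*$ generate the same data, and Theorem~\ref{thm:one} covers both. Relative to one of them, $X_{\tau_\epsilon}$ lies in $\cK\cap\{m\ge\epsilon\}$. By Step 3 this is a compact subset of the basin. Restarting the proof of Theorem~\ref{thm:curve}(c) at $\tau_\epsilon$ completes (b).
\end{proof}

\section{Conclusions and Perspectives}
Online training of a Gaussian neural ODE is a small random perturbation of the planar map \eqref{eq:Phi}. The perturbation is controlled for all controls at once, and it shrinks in proportion to the distance from the Teacher. These two facts prove the DMFT of \cite{U}, remove its memory across epochs, and extend it to logarithmic, exponential and infinite training times.

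Our results concern polynomial covariances, noiseless inference and a fixed inference time. Two questions remain open.
\begin{itemize}
\item Outside the settings of Theorem~\ref{thm:explicit}, convergence of the planar orbit is a hypothesis of our long-time results. It would be interesting to classify the attractors of $\Phi$ for $\kappa=0$ and large $T$, where inference can be chaotic.
\item Under empirical risk minimization the samples are reused. Theorem~\ref{thm:one} then no longer applies, and we expect the memory between epochs to survive.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{U} P. Urbani, \emph{Theory of learning of high-dimensional controlled non-linear dynamical systems (I): models and methods}, arXiv:2606.07247.
\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, \emph{Neural ordinary differential equations}, NeurIPS (2018).
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H.-J. Sommers, \emph{Chaos in random neural networks}, Phys. Rev. Lett. 61 (1988).
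\bibitem{FU} S. J. Fournier and P. Urbani, \emph{Statistical physics of learning in high-dimensional chaotic systems}, J. Stat. Mech. (2023) 113301.
\bibitem{BG} G. Ben Arous and A. Guionnet, \emph{Large deviations for Langevin spin glass dynamics}, Probab. Theory Related Fields 102 (1995).
\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, \emph{Cugliandolo--Kurchan equations for dynamics of spin-glasses}, Probab. Theory Related Fields 136 (2006).
\bibitem{AH} M. Arnese and K. Hu, \emph{Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics}, arXiv:2604.05234.
\bibitem{CCM} M. Celentano, C. Cheng and A. Montanari, \emph{The high-dimensional asymptotics of first order methods with random data}, arXiv:2112.07572.
\bibitem{Gerbelot} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborov\'a, \emph{Rigorous dynamical mean field theory for stochastic gradient descent methods}, arXiv:2210.06591.
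\bibitem{Dandi} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a, \emph{Rigorous asymptotics for first-order algorithms through the dynamical cavity method}, arXiv:2603.14573.
\bibitem{Benning} F. Benning, \emph{A distributional view of high dimensional optimization}, arXiv:2507.16315.
\bibitem{Chaintron} L.-P. Chaintron, L. Chizat and J. Maass, \emph{ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit}, arXiv:2603.18168.
\bibitem{Bosch} D. Bosch, \emph{A frozen Gaussian comparison for high-dimensional training dynamics}, arXiv:2612.20275.
\bibitem{CGS} Y. Chen, G. Giapitzakis and Y. Shen, \emph{Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model}, arXiv:2612.23526.
\bibitem{SS} D. Saad and S. A. Solla, \emph{On-line learning in soft committee machines}, Phys. Rev. E 52 (1995).
\bibitem{CPT} K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis, \emph{Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective}, arXiv:2109.09859.
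\bibitem{Paquette} C. Paquette, K. Lee, F. Pedregosa and E. Paquette, \emph{SGD in the large: average-case analysis, asymptotics, and stepsize criticality}, arXiv:2102.04396.
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. 22 (2021).
\bibitem{BL} S. G. Bobkov and M. Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. 10 (2000).
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).
\end{thebibliography}

\end{document}
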